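# How long does a wide recurrent network need to explore? Sharp width-free bounds for Bayesian last-layer predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe active learning with a Bayesian last-layer recurrent neural network (RNN) explores for a time governed by the information capacity $\gamma_k$ of the hidden states. The available bound on $\gamma_k$ is proportional to the number of neurons. We ask whether adding neurons can really prolong exploration without limit. For incrementally stable networks with bounded spectral norms and analytic activations, we prove that the largest capacity over all widths is $2^{(1+o(1))\log k/\log\log k}$. The base 2 is exact, and depends neither on the stability margin nor on the number of inputs. We then show that *(i)* the number of informative exploration iterations at tolerance $\epsilon$ is at most $\epsilon^{-2-o(1)}$ at every width, *(ii)* with inactive constraints, the minimax time to find a close-to-optimal plan is $\epsilon^{-2}4^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}$, and *(iii)* for ReLU networks with the same norms this time is $\exp(\Theta(\log^2(1/\epsilon)))$. The upper bounds cover stable gated recurrent units.

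## 1 Introduction

A pre-trained RNN can be adapted inside a model predictive control (MPC) loop by freezing its state equation and estimating its linear output layer online. Boca de Giuli et al. (2026) build a safe active learning scheme on this idea. Their controller visits states with uncertain output until a pessimistic and an optimistic cost nearly agree. Their termination argument uses the information capacity of a finite-dimensional linear kernel, which is $O(n_x\log k)$ for $n_x$ neurons. The resulting bound on exploration is of order $n_x^2/\epsilon^2$, up to logarithms.

The width $n_x$, however, is a modelling choice. Moreover, the hidden states are not arbitrary vectors, since they are produced by a few inputs acting through stable dynamics. This paper determines how much exploration an RNN can require when its weight norms and stability margin are fixed but its width is unrestricted.

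### 1.1 Related work

The confidence bounds used with Bayesian last layers (Lew et al., 2022) go back to Abbasi-Yadkori et al. (2011). Finite-exploration guarantees (Prajapat et al., 2025) rest on the information capacity of Srinivas et al. (2012). This capacity can be bounded once the eigenvalue decay of the kernel is known (Vakili et al., 2021a). The decay is known for kernels of random feedforward networks, where it depends on the smoothness of the activation (Vakili et al., 2021b; Holzmüller and Schölpple, 2025). Those results do not cover a recurrent network with arbitrary trained weights. For such networks, the memory-capacity bounds of Gonon et al. (2020) grow with the state dimension.

Fading memory alone gives a covering of the input histories of size $\exp(O(\log^2(1/\epsilon)))$, a count that underlies the entropy results of Pan et al. (2024). This yields only a nearly linear width-free bound on $\gamma_k$.

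The closest work in spirit is Vardi et al. (2022). They show that spectral norms give width-free generalisation bounds for shallow networks with suitable analytic activations, but not with ReLU. We share their use of Taylor expansions, although our quantity is different and our networks have feedback. Singh et al. (2026) measure the effective width of shallow networks by Kolmogorov widths and treat large and small neurons separately, as we also do. We know of no earlier subpolynomial width-free bound on the capacity of nonlinear RNNs, or of a matching lower bound.

### 1.2 Main contribution

1. *Sharp information capacity.* We show that the reachable set of a stable analytic RNN lies in ellipsoids whose axes decay faster than any prescribed power, uniformly in the width. The mechanism is that a coordinatewise product gains one order of eigenvalue decay while squaring the constant. A tanh network built as a binary tree of products shows that the resulting capacity bound is optimal, including its base.

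2. *Sharp exploration time.* We remove the factor $n_x^2$ from the bound on informative iterations, at a cost $\epsilon^{-o(1)}$. With inactive constraints, we determine the optimal such cost over all algorithms. We also show that no polynomial width-free bound exists for ReLU networks.

### 1.3 Paper outline

Section 2 defines the network classes and the two objectives. Section 3 treats the information capacity and Section 4 the exploration time. Section 5 applies the results to gated recurrent units, and Section 6 concludes. All lemmas and theorems are proved in the Appendix.

### 1.4 Notation

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_A^2=x^\top Ax$. The Hadamard product is $\circ$, and $K^{\circ d}$ is the $d$-th Hadamard power. Sums of sets are Minkowski sums, and $e_i$ is the $i$-th coordinate vector. We write
$$\ell(t)=\frac{\log t}{\log\log t}.$$
Constants $c,c_1,c_2$ and all asymptotic symbols may depend on the fixed parameters $S,p,\rho,n_u,\lambda,C,\sigma,\delta$ introduced below. They never depend on the width or on the particular network.

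## 2 Problem statement

The system is
$$x_{k+1}=\phi(x_k,u_k),\qquad \tilde y_k=\theta^{\star\top}x_k+\eta_k,\qquad x_1=0. \tag{1}$$
Here $x_k\in\mathbb R^{n_x}$, the input lies in the unit ball $\mathcal U\subset\mathbb R^{n_u}$, and $\eta_k$ is conditionally $\sigma$-subGaussian. The map $\phi$ is known and $\theta^\star$ is not. All signals are measured from an equilibrium, so biases are absorbed in the activations. Let $\mathcal R$ be the set of reachable states. Fix $S\ge2$, an integer $p\ge1$, and $\rho\in(0,1)$.

**Assumption 1.** The map $\phi$ consists of $p$ layers of arbitrary widths:
$$v^0=(x,u),\qquad z^j=W_jv^{j-1},\qquad v^j=\psi^j(z^j),\qquad \phi(x,u)=v^p .$$
Each $\|W_j\|\le S$. Each $\psi^j$ acts coordinatewise through $S$-Lipschitz scalar activations that vanish at zero and may differ between neurons. Moreover, on a neighbourhood of the origin that is invariant under all inputs, trajectories with equal inputs satisfy
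$$\|x_{k+j}-x'_{k+j}\|\le S\rho^j\|x_k-x'_k\|. \tag{2}$$

**Assumption 2.** Every scalar activation has an expansion $\sum_{d\ge1}a_dt^d$ on $|t|<1/S$, with $|a_d|\le S^d$.

Let $\mathcal F_{\rm Lip}$ be the class of networks satisfying Assumption 1, and $\mathcal F_{\rm an}$ the subclass also satisfying Assumption 2. Our lower bounds use only the single-input networks
$$x_{k+1}=f(Ux_k+Wu_k+b)-f(b),\qquad \|U\|\le\rho,\quad\|W\|\le1. \tag{3}$$
After padding with identity layers, these lie in $\mathcal F_{\rm Lip}$ for $f=\mathrm{ReLU}$. They lie in $\mathcal F_{\rm an}$ for $f=\tanh$, by Cauchy's estimate and the bound $|\tanh t|\le1$ on $|\operatorname{Im}t|\le\pi/4$.

Following Boca de Giuli et al. (2026), we assume $\|\theta^\star-\bar\theta_0\|^2_{\Lambda_0}\le C$. We take $\Lambda_0=\lambda I$ and $\bar\theta_0=0$, and set
$$\Lambda_k=\lambda I+\sum_{i\le k}x_ix_i^\top,\qquad \bar\theta_k=\Lambda_k^{-1}\sum_{i\le k}x_i\tilde y_i .$$
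For $\delta\in(0,1)$, the output uncertainty is
$$w_k(x)=\sigma\beta_k\|x\|_{\Lambda_k^{-1}},\qquad \beta_k=\sqrt{2\log(1/\delta)+\log\det(\Lambda_k/\lambda)}+\sqrt C/\sigma .$$
The information capacity of the network is
$$\gamma_k=\sup_{u_1,\dots,u_{k-1}}\tfrac12\log\det(\Lambda_k/\lambda).$$

We pursue two objectives:

- **Objective 1:** find the largest possible $\gamma_k$ over networks of all widths;
- **Objective 2:** find the corresponding worst-case duration of exploration.

## 3 Information capacity at arbitrary width

Objective 1 is met in three steps. We enclose the reachable set in thin ellipsoids, construct networks with many distinguishable states, and then compare the two.

### 3.1 Ellipsoids enclosing the reachable set

For $K\succeq0$, an integer $r\ge1$ and a bounded set $\mathcal A$, define
$$[K]_r=(\operatorname{tr}K^{1/r})^r,\qquad M_r(\mathcal A)=\min\{[K]_r:\ ss^\top\preceq K\ \text{ for all } s\in\mathcal A\}.$$
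The constraint says that the ellipsoid with shape matrix $K$ contains $\mathcal A$. The $j$-th largest eigenvalue of $K$ is at most $[K]_r\,j^{-r}$, so $r$ is an order of decay. Hadamard powers improve this order.

**Lemma 1.** Let $K\succeq0$, $\pi_i=(K^{1/r})_{ii}$ and $t=\sum_i\pi_i$. Let $P$ be the projection onto a set $\mathcal I$ of coordinates. For every $d\ge2$,
$$[PK^{\circ d}P]_{r+1}\le\Big(\sum_{i\in\mathcal I}\pi_i^{d/2}\Big)^2t^{d(r-1)}.$$
In particular, $[K\circ K]_{r+1}\le[K]_r^2$.

An analytic RNN is a stable linear system driven by its input and by Hadamard powers of its own signals. Lemma 1 can therefore be applied repeatedly around the feedback loop.

**Lemma 2.** For every network in $\mathcal F_{\rm an}$ and every integer $r\ge1$,
$$M_r(\mathcal R)\le\exp(c\,2^r).$$

### 3.2 Networks that detect input words

Call a network (3) a *detector* of amplitude $\alpha$ if there are a matrix $Q$ with $\|Q\|\le1$ and $N$ input words in $[-\frac12,\frac12]^T$ with the following property. Applying word $i$ from any reachable state leads to a state with $Qx=\alpha e_i\in\mathbb R^N$. The *effective size* of the detector is
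$$N_{\rm eff}=N\alpha^2/\bar\alpha^2\le N,\qquad\text{where}\quad\bar\alpha=\sup_{x\in\mathcal R}\|Qx\|.$$

**Lemma 3.** For all sufficiently small $\alpha$, there are detectors of amplitude $\alpha$ with $T\le\log(1/\alpha)$ and:

1. $N_{\rm eff}\ge4^{(1-o(1))\ell(1/\alpha)}$, for $f=\tanh$;
2. $N_{\rm eff}\ge\exp(c\log^2(1/\alpha))$ with $c>0$, for $f=\mathrm{ReLU}$.

### 3.3 Sharp bounds

**Theorem 1.** As $k\to\infty$, the following hold.

1. *Analytic networks:*
$$\sup_{\mathcal F_{\rm an}}\gamma_k=2^{(1+o(1))\log k/\log\log k}.$$
2. *Lipschitz networks:*
$$\sup_{\mathcal F_{\rm Lip}}\gamma_k=k\exp\big(-\Theta(\sqrt{\log k})\big).$$

Both statements remain true when the supremum is restricted to networks (3), with tanh and ReLU respectively.

Thus the worst-case capacity of a stable tanh network grows more slowly than every power of $k$, but faster than every power of $\log k$. Replacing tanh by ReLU makes it almost linear.

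## 4 Exploration time at arbitrary width

For Objective 2 we consider two quantities. The first belongs to the existing safe exploration scheme, and the second concerns all algorithms.

### 4.1 Informative iterations and planning time

An *informative iteration* is a time interval $(k',k'']$, of length at most the MPC horizon $H$, such that $w_{k'}(x_{k''})\ge\epsilon$. The integer $n^\star$ in the proof of Theorem 1(3) of Boca de Giuli et al. (2026) bounds the number of consecutive iterations of this kind. We bound this number on every trajectory, hence under any safety constraints.

That proof goes on to derive the switching condition from the absence of informative states. This second step tacitly requires the optimistic input set to be connected to the pessimistic one. It does not involve the width, and we neither use nor re-prove it.

For the second quantity, let $H=\lceil\log(1/\epsilon)\rceil$, and let the state and output constraints be inactive. The cost of a plan is $\sum_{h=0}^{H-1}\mathcal L(\theta^{\star\top}x_{h|k})$, where $\mathcal L$ is known and 1-Lipschitz. An algorithm chooses inputs adaptively, stops, and returns a plan from its current state. It *succeeds* if this plan costs at most $2\epsilon H$ more than the best one, which is the tolerance used by Boca de Giuli et al.

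The *planning time* $\tau(\epsilon,\mathcal F)$ is the least $\tau$ with the following property. For every network in $\mathcal F$ and every such $\mathcal L$, some algorithm stops by time $\tau$ and succeeds with probability at least $1-\delta$, for all admissible $\theta^\star$ and noise laws.

### 4.2 Theoretical guarantees

**Theorem 2.** The following hold.

1. *Width-free exploration:* on any trajectory, the number $n$ of disjoint informative iterations up to time $k$ satisfies
$$n\le2\gamma_k\Big(1+\frac{4\sigma^2(\gamma_k+\log(1/\delta))+2C}{\epsilon^2}\Big). \tag{4}$$
If the network is in $\mathcal F_{\rm an}$, the iterations run consecutively from time 1, and $H\le(\log(1/\epsilon))^{O(1)}$, then, as $\epsilon\to0$,
$$n\le\epsilon^{-2}\,16^{(1+o(1))\ell(1/\epsilon)}=\epsilon^{-2-o(1)}.$$
2. *Optimal time for analytic networks:*
$$\tau(\epsilon,\mathcal F_{\rm an})=\epsilon^{-2}\,4^{(1+o(1))\ell(1/\epsilon)}.$$
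3. *Optimal time for Lipschitz networks:*
$$\tau(\epsilon,\mathcal F_{\rm Lip})=\exp\big(\Theta(\log^2(1/\epsilon))\big).$$

The lower bounds in items 2 and 3 already hold for networks (3), with tanh and ReLU respectively.

Problems with inactive constraints are special cases of safe control problems, so the lower bounds apply to safe algorithms too. They also hold against the tightened input sets of Boca de Giuli et al., because the comparison plans use inputs in $[-\frac12,\frac12]$.

## 5 Case study: gated recurrent units

The district heating model of Boca de Giuli et al. (2026) is a gated recurrent unit,
$$x^+=\mathsf r+\mathsf z\circ(x-\mathsf r),\qquad \mathsf r=\tanh(W_ru+U_r(\mathsf f\circ x)+b_r).$$
The gates $\mathsf z,\mathsf f$ are sigmoids of affine functions of $(x,u)$. The box $[-1,1]^{n_x}$ is invariant. Suppose that (2) holds on it and that the six weight matrices have bounded spectral norms. The equilibrium $\bar x$ for $u=0$ satisfies $\bar x=\mathsf r$, so it lies in the interior of the box.

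Write each product as $st=\frac14((s+t)^2-(s-t)^2)$. The cell then has five layers: the gates, the squares for $\mathsf f\circ x$, the vector $\mathsf r$, the squares for $\mathsf z\circ(x-\mathsf r)$, and a final linear map. Identity activations carry the other signals forward. The arguments of all squares lie in $[-3,3]$, so the square may be continued linearly outside $[-4,4]$. In deviation variables, Assumptions 1 and 2 hold with $p=5$ and with $S$ independent of the width and the biases.

Their regressor is the uncentred state together with a constant 1. This differs from ours by the fixed vector $(\bar x,1)$. Subadditivity of $X\mapsto\log\det(I+X)$ bounds its capacity by
$$2\gamma_k+\tfrac12\log\big(1+2k(\|\bar x\|^2+1)/\lambda\big).$$
The width thus enters at most logarithmically, and centring the regressor removes it.

These results are asymptotic, and their constants are large. For the six-state model in that paper, whose stability we have not checked, the classical bound is the better one.

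## 6 Conclusion

Under Euclidean bounds on the weights and on incremental stability, unlimited width costs an analytic RNN only a subpolynomial factor in exploration time. We have identified the leading constant in the logarithm of that factor. For ReLU networks the cost is superpolynomial, whatever the algorithm.

Two questions remain open. We do not know whether the base 16 in Theorem 2(1) can be lowered to 4 by another algorithm when safety constraints are active. Our assumptions also exclude networks whose stability is certified only in the $\infty$-norm.

## Appendix

### A.1 Preliminary facts

Write $|\mathcal A|_r=M_r(\mathcal A)^{1/(r+1)}$. Let $\mathcal Z$ be the set of stacked pre-activations $z=(z^1,\dots,z^p)$ generated by $(x,u)\in\mathcal R\times\mathcal U$.

**(F1) Linear images.** For any matrix $X$,
$$M_r(X\mathcal A)\le\|X\|^2M_r(\mathcal A),\qquad M_{r+1}(X\mathcal A)\le\operatorname{rank}(X)\,\|X\|^2M_r(\mathcal A).$$
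Indeed, the ordered eigenvalues of $XKX^\top$ are at most $\|X\|^2$ times those of $K$. Hölder's inequality gives $[K']_{r+1}\le\operatorname{rank}(K')[K']_r$ for any $K'\succeq0$.

**(F2) Sums.** For finite or convergent sums, $|\sum_j\mathcal A_j|_r\le\sum_j|\mathcal A_j|_r$.

Discard zero summands, and assume $\Sigma=\sum_j|\mathcal A_j|_r<\infty$. Take optimal matrices $K_j$ and weights $q_j=|\mathcal A_j|_r/\Sigma$. By Cauchy–Schwarz, $K=\sum_jK_j/q_j$ encloses the sum. Rotfel'd's inequality states that $\operatorname{tr}(X+Y)^{1/r}\le\operatorname{tr}X^{1/r}+\operatorname{tr}Y^{1/r}$ for $X,Y\succeq0$ (Bhatia, 1997, Section IV.2). Hence
$$\operatorname{tr}K^{1/r}\le\sum_j\big(\Sigma\,|\mathcal A_j|_r^r\big)^{1/r}=\Sigma^{(r+1)/r}.$$

**(F3) Fading memory.** Under Assumption 1, $\mathcal R$ and $\mathcal Z$ lie in centred balls of a constant radius $R$. For $\zeta\le\frac12$, each contains a $\zeta$-net of size at most $N_\zeta=\exp(c\log^2(1/\zeta))$. Any point of $\mathcal R$ can be approached within $\zeta$, from any reachable state, in $O(\log(1/\zeta))$ steps.

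To see this, pad input histories with zeros and change one input at a time. By (2), histories that differ by $\Delta_j$ at lag $j$ give states within $c\sum_j\rho^j\|\Delta_j\|$ of each other. This gives boundedness. Replaying the last $O(\log(1/\zeta))$ inputs of the target gives the steering claim. Rounding those inputs to a fine enough net of $\mathcal U$, of size $O(\zeta^{-n_u})$, and zeroing the older ones gives the net. Finally, $\mathcal Z$ is a Lipschitz image of $\mathcal R\times\mathcal U$.

**(F4) Determinant growth.** If $n$ disjoint intervals $(k',k'']\subseteq(0,k]$ satisfy $\|x_{k''}\|_{\Lambda_{k'}^{-1}}\ge s$, then $n\le2\gamma_k(1+s^{-2})$.

Indeed, $\Lambda_{k''}\succeq\Lambda_{k'}+x_{k''}x_{k''}^\top$. Each interval therefore increases $\log\det\Lambda$ by at least $\log(1+s^2)\ge s^2/(1+s^2)$.

### A.2 Proof of Lemma 1

Let $\Delta$ have $i$-th row $(e_i^{\otimes d})^\top$ for $i\in\mathcal I$, and zero rows elsewhere. Then $PK^{\circ d}P=\Delta K^{\otimes d}\Delta^\top=(XY)(XY)^\top$, where
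$$X=\Delta\,(K^{1/(2r)})^{\otimes d},\qquad Y=(K^{(r-1)/(2r)})^{\otimes d}.$$

Let $\|\cdot\|_{(q)}$ denote the $\ell_q$ quasi-norm of the singular values. For $i\in\mathcal I$, row $i$ of $X$ has norm $\pi_i^{d/2}$, so $\|X\|_{(1)}\le\sum_{i\in\mathcal I}\pi_i^{d/2}$. Also $\|Y\|_{(2/(r-1))}=t^{d(r-1)/2}$, where for $r=1$ we take $Y=I$ and the spectral norm.

Hölder's inequality $\|XY\|_{(q)}\le\|X\|_{(q_1)}\|Y\|_{(q_2)}$ holds for all positive exponents with $1/q=1/q_1+1/q_2$. It follows from $\sum_js_j(XY)^q\le\sum_js_j(X)^qs_j(Y)^q$ for the ordered singular values (Horn and Johnson, 1991, Theorem 3.3.14). Thus
$$[PK^{\circ d}P]_{r+1}=\|XY\|_{(2/(r+1))}^2\le\|X\|_{(1)}^2\,\|Y\|_{(2/(r-1))}^2 .\qquad\square$$

### A.3 Proof of Lemma 2

*Step 1: the linear part.* Write the activation of neuron $i$ as $a_{i,1}t+g_i(t)$, and let $\mathcal G=g(\mathcal Z)$. Substituting layer by layer gives
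$$x_{k+1}=Ax_k+Bs_k,\qquad z_k=Ex_k+Fs_k,\qquad s_k=(u_k,g(z_k)),$$
where $A,B,E,F$ have norms bounded by a constant. The matrix $A$ is the Jacobian of $\phi(\cdot,0)$ at zero. Differentiating (2) therefore gives $\|A^j\|\le S\rho^j$.

Set $\mu_r=\max\{1,M_r(\mathcal G)\}$, which is finite for each network. We have
$$\mathcal R\subseteq\sum_{j\ge0}A^jB(\mathcal U\times\mathcal G),\qquad |\mathcal U|_r\le n_u,\qquad \sum_{j\ge0}\rho^{2j/(r+1)}\le\frac r{1-\rho}.$$
By (F1) and (F2), there is $c_1\ge1$, independent of $r$, such that
$$M_r(\mathcal R),\ M_r(\mathcal Z)\le\bar M_r:=(c_1r)^{r+1}\mu_r. \tag{5}$$

If $P$ projects onto coordinates where $|z_i|\le1/(2S)$ throughout $\mathcal Z$, then
$$Pg(z)=\sum_{d\ge2}D_dPz^{\circ d},\qquad D_d=\operatorname{diag}(a_{i,d}),\quad\|D_d\|\le S^d. \tag{6}$$
We also use the Schur product theorem in the following form: $0\preceq X\preceq X'$ and $0\preceq Y\preceq Y'$ imply $X\circ Y\preceq X'\circ Y'$.

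*Step 2: $\mu_1$ is bounded.* Put $\zeta=1/(8S^2c_1)$. Let $\Pi$ be the orthogonal projection onto the span of a $\zeta$-net of $\mathcal Z$, as in (F3). Every $z\in\mathcal Z$ satisfies
$$zz^\top\preceq K_0:=2R^2\Pi+2\zeta^2I.$$
Let $P$ select the coordinates with $\Pi_{ii}\le\zeta^2/R^2$. At most $n_0=N_\zeta R^2/\zeta^2$ coordinates are left out. On the selected ones, $z_i^2\le(K_0)_{ii}\le4\zeta^2$, so (6) applies.

Let $K$ attain $M_1(\mathcal Z)$. The matrix $P(K\circ K_0^{\circ(d-1)})P$ encloses all vectors $Pz^{\circ d}$, and its trace is at most $(2\zeta)^{2(d-1)}\operatorname{tr}K$. By (F1), (F2) and (5),
$$|P\mathcal G|_1\le\sum_{d\ge2}S^d(2\zeta)^{d-1}|\mathcal Z|_1\le4S^2\zeta c_1\sqrt{\mu_1}=\tfrac12\sqrt{\mu_1}.$$
Since $\|g(z)\|\le2SR$, we also have $|(I-P)\mathcal G|_1\le2SR\sqrt{n_0}$. Hence $\sqrt{\mu_1}\le1+2SR\sqrt{n_0}+\frac12\sqrt{\mu_1}$, which bounds $\mu_1$ by a constant.

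*Step 3: from $r$ to $r+1$.* Let $K$ attain $M_r(\mathcal Z)$, with $\pi_i$ and $t$ as in Lemma 1. Then $t^r\le\bar M_r$. Put $n=4S^2\bar M_r$, and let $P$ select the coordinates with $\pi_i\le t/n$. At most $n$ coordinates are left out, so (F1) gives
$$M_{r+1}((I-P)\mathcal G)\le n\mu_r\le S^4\bar M_r^2.$$

Since $K\preceq t^{r-1}K^{1/r}$, the selected coordinates satisfy $z_i^2\le K_{ii}\le t^r/n\le1/(4S^2)$. Thus (6) applies again. The matrix $PK^{\circ d}P$ encloses $Pz^{\circ d}$. By Lemma 1, the set of values of the $d$-th term of (6) has $M_{r+1}$ at most
$$S^{2d}\,t^2(t/n)^{d-2}\,t^{d(r-1)}=S^{2d}t^{dr}n^{2-d}\le S^4\bar M_r^2\,4^{2-d}.$$

Now use (F2) and $\sum_{d\ge2}4^{(2-d)/(r+2)}\le4r$. We obtain
$$\mu_{r+1}\le(5r)^{r+2}S^4\bar M_r^2\le(c_2r)^{3r+4}\mu_r^2.$$
The increments of $2^{-r}\log\mu_r$ are therefore at most $2^{-r-1}(3r+4)\log(c_2r)$, which is summable. With Step 2, this gives $\log\mu_r=O(2^r)$, and (5) completes the proof. $\square$

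### A.4 Proof of Lemma 3

Put $\kappa=\rho/2$ and $L=\log(1/\alpha)$. It suffices to obtain amplitude at least $\alpha$, because scaling $Q$ down preserves $N_{\rm eff}$.

**(1) tanh.** We arrange the neurons in blocks. Each block reads at most two blocks and is read by at most two, through matrices of norm at most $\kappa$. Hence $\|U\|\le\rho$.

Fix an alphabet of $q$ distinct letters in $(0,\frac12]$. At stage $h$ we construct a signal $s^h_k=Q_hx_k\in\mathbb R^{q^{2^h}}$, read from a single block with $\|Q_h\|\le1$, such that:

- $\|s_k^h\|\le\bar\alpha_h\le1$ on every trajectory;
- $s^h_k=\alpha_he_i$ whenever $u_{k-h-2^h},\dots,u_{k-h-1}$ spell the $i$-th word of length $2^h$.

Appending $h$ zeros to each word gives a detector with $T=2^h+h$.

*Stage 0.* Choose $b_0$ at which no derivative of $\tanh$ vanishes. This excludes only countably many values. The functions $\tanh(2^{-j}u+b_0)-\tanh b_0$, $j\ge1$, span a dense subspace of the continuous functions on $[-1,1]$ that vanish at zero.

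The argument is classical (cf. Pinkus, 1999). If a signed measure $\nu$ annihilates these functions, then $\omega\mapsto\int(\tanh(\omega u+b_0)-\tanh b_0)\,d\nu(u)$ is analytic with zeros accumulating at zero. All moments of $\nu$ of positive order therefore vanish. The Weierstrass and Hahn–Banach theorems give density.

Approximate in this span $q$ hat functions of height one, centred at the letters, with disjoint supports that avoid zero. Multiply the resulting vector function by the inverse of its matrix of values at the letters, which is close to the identity. The new function equals $e_i$ at letter $i$ and has norm at most 2 on $[-1,1]$. It is a linear readout of finitely many neurons with input weights $2^{-j}$, so $\|W\|\le1$. Scaling the readout gives stage 0, with $\alpha_0>0$ depending only on $q$, and $\bar\alpha_0=2\alpha_0\le1$.

*From stage $h$ to $h+1$.* Let $m=2^h$. Pass $s^h$ through $m$ successive blocks, each applying $t\mapsto\tanh(\kappa t)$ coordinatewise. The last block holds $\tilde s_k=\chi(s^h_{k-m})$, where $\chi$ is the $m$-fold iterate of this map. We have $|\chi(t)|\le\kappa^m|t|$. For $0\le t\le1$, the bound $\tanh t\ge t(1-t^2)$ gives
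$$\chi(t)\ge\kappa^mt\prod_{j\ge1}(1-\kappa^{2j})\ge\tfrac12\kappa^mt .$$

Put $\omega=\kappa/(2q^{m/2})$. Add a block indexed by two words $i,j$ and two signs $\varsigma,\varsigma'$, with pre-activations
$$-1+\omega(\varsigma s^h_{k,i}+\varsigma'\tilde s_{k,j}).$$
The matrices acting on $s^h$ and on $\tilde s$ have orthogonal columns of norm $\kappa$. Define $s^{h+1}_{k+1,(i,j)}$ by summing the four corresponding neurons with weights $\varsigma\varsigma'/4$, so that $\|Q_{h+1}\|=\frac12$. We use the identity
$$\tfrac14\sum_{\varsigma,\varsigma'}\varsigma\varsigma'\tanh(-1+\varsigma s+\varsigma't)=\tfrac14\int_{-s}^s\int_{-t}^t\tanh''(-1+v+v')\,dv'\,dv .$$
Since $2\omega\le\frac12$ and $\frac14\le\tanh''\le1$ on $[-\frac32,-\frac12]$, the new coordinate equals $\omega^2s^h_{k,i}\tilde s_{k,j}$ times a factor in $[\frac14,1]$. In particular, it is exactly zero when either signal is zero. Both required properties follow, with
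$$\bar\alpha_{h+1}=\omega^2\kappa^m\bar\alpha_h^2,\qquad\alpha_{h+1}\ge\tfrac18\omega^2\kappa^m\alpha_h^2 .$$

By induction, $8\bar\alpha_h/\alpha_h\le16^{2^h}$. Also, $2^{-h}\log(1/\alpha_h)$ increases by at most $\frac12\log(q/\kappa)+2^{-h-1}\log(32/\kappa^2)$ at each stage. Hence, for some $c_q$ depending only on $q$ and $\rho$,
$$N_{\rm eff}\ge(q/256)^{2^h},\qquad\log(1/\alpha_h)\le2^h\big(\tfrac h2\log(q/\kappa)+c_q\big). \tag{7}$$

*Choice of parameters.* Fix $\iota\in(0,1)$ and a large integer $q_0$. Set $G=(1-\iota)\,\ell(1/\alpha)\log4$. Choose $h$ with $2^h\log q_0\le G<2^{h+1}\log q_0$, and let $q=\lfloor\exp(2^{-h}G)\rfloor$. Then $q\in[q_0,q_0^2]$, so $c_q$ stays bounded as $\alpha\to0$. By (7),
$$\log(1/\alpha_h)\le\frac{G\log G}{\log4}\Big(1+\frac{\log(1/\kappa)}{\log q_0}\Big)+O(G),\qquad \log N_{\rm eff}\ge G\Big(1-\frac{\log512}{\log q_0}\Big).$$
For small $\alpha$ we have $G\log G/\log4\le(1-\iota)L$, and $G=o(L)$. Taking $q_0$ large and then $\alpha$ small gives $\alpha_h\ge\alpha$, $T\le L$ and $\log N_{\rm eff}\ge(1-\iota)G$. Since $\iota$ is arbitrary, the claim follows. $\square$

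**(2) ReLU.** Use $m$ neurons with bias 1 as a linear delay line holding $\kappa^{j-1}u_{k-j}$, $j=1,\dots,m$. Encode $\mathbf a\in\{0,\dots,q-1\}^m$ by $u_{k-j}=\mathbf a_j/(2q)$.

Add one neuron for each $\omega\in\{0,\dots,q-1\}^m$ and each integer $0\le t<mq^2$. Give it bias $-\nu t$ and weight $2\nu q\kappa^{1-j}\omega_j$ on delay neuron $j$, where $\nu=\kappa^m/(2mq^{m/2+3})$. This weight matrix has Frobenius norm at most $\kappa$, so $\|U\|\le\rho$. At time $k+1$ the neuron holds $\nu(\omega^\top\mathbf a-t)_+$.

Let $\operatorname{cas}=\cos+\sin$. On the integers $0\le s\le mq^2$, taking second differences gives
$$\operatorname{cas}(2\pi s/q)-1=\sum_tf_t\,(s-t)_+,\qquad|f_t|\le6 .$$
For each $\omega$, combine the neurons with weights $f_t/(6q\sqrt m)$. This map has norm at most 1. Then apply the Hartley matrix $[q^{-m/2}\operatorname{cas}(2\pi\omega^\top\mathbf a/q)]_{\mathbf a,\omega}$, which is symmetric and orthogonal. The result is
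$$\alpha'(e_{\mathbf a}-e_0),\qquad\alpha'=\frac{\kappa^m}{12m^{3/2}q^4}.$$

Deleting coordinate 0 gives a detector with $N=q^m-1$, $T=m+1$ and $\bar\alpha\le1/(1-\rho)$. Take $m=\lfloor L/(2\log(1/\kappa))\rfloor$ and $q=\lfloor e^{L/9}\rfloor$. For large $L$ we get $\alpha'\ge\alpha$, $T\le L$ and $\log N_{\rm eff}\ge L^2/(20\log(1/\kappa))$. $\square$

### A.5 Proof of Theorem 1

*Upper bound in item 1.* Let $K$ attain $M_r(\mathcal R)$, so that $\sum_{i\le k}x_ix_i^\top\preceq kK$. The inequality $\log(1+s)\le rs^{1/r}$ and Lemma 2 give
$$\gamma_k\le\frac r2\Big(\frac{k\exp(c2^r)}\lambda\Big)^{1/r}.$$
Choose $r=\lfloor\log_2\ell(k)\rfloor$. Then $2^r=o(\log k)$ and $r\sim\log\log k/\log2$. Hence $\log\gamma_k\le(\log2+o(1))\,\ell(k)$.

*Upper bound in item 2.* Split each state into its projection onto the span of a $\zeta$-net of $\mathcal R$ and a remainder of norm at most $\zeta$. For $X,Y\succeq0$ we have $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Therefore
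$$\gamma_k\le\tfrac12N_\zeta\log(1+2kR^2/\lambda)+k\zeta^2/\lambda .$$
Choosing $\zeta$ so that $N_\zeta=\sqrt k$ gives $\log(1/\zeta)=\Theta(\sqrt{\log k})$, and the bound follows.

*Lower bounds.* A detector can complete $j=\lfloor(k-1)/T\rfloor$ words by time $k$. Cycle through $N'\le\min\{N,j\}$ of its words. Replacing the states by $Qx_i$ cannot increase the log-determinant, so
$$\gamma_k\ge\tfrac12N'\log\big(1+\lfloor j/N'\rfloor\alpha^2/\lambda\big).$$

For tanh, fix $\iota\in(0,1)$, and take $\alpha=k^{-(1-\iota)/2}$ and $N'=\min\{N,\lfloor k^{\iota/2}\rfloor\}$. The logarithm tends to infinity. Lemma 3 then gives $\gamma_k\ge N'\ge2^{(1-\iota-o(1))\ell(k)}$, with $\iota$ arbitrary.

For ReLU, take $\log(1/\alpha)=\sqrt{(\log k)/c}$, with $c$ from Lemma 3. Then $N\ge k$, and the choice $N'=j$ gives $\gamma_k\ge k\exp(-O(\sqrt{\log k}))$. $\square$

### A.6 Proof of Theorem 2

We first record a consequence of Theorem 1. Suppose that, for $j=1$ or $j=2$,
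$$k\le\epsilon^{-2}(\log(1/\epsilon))^{O(1)}(1+\gamma_k)^j. \tag{8}$$
In $\mathcal F_{\rm an}$, the bound $\gamma_k\le k^{o(1)}$ gives $k\le\epsilon^{-2-o(1)}$. Hence $\gamma_k\le4^{(1+o(1))\ell(1/\epsilon)}$, and (8) gives
$$k\le\epsilon^{-2}4^{(j+o(1))\ell(1/\epsilon)}. \tag{9}$$
In $\mathcal F_{\rm Lip}$, inequality (8) with $j=1$ gives $\sqrt{\log k}=O(\log(1/\epsilon))$.

**(1) Width-free exploration.** For $k'\le k$ we have $\sigma^2\beta_{k'}^2\le4\sigma^2(\gamma_k+\log(1/\delta))+2C$. Fact (F4) then gives (4). Consecutive iterations from time 1 end by $k=1+nH$. This $k$ satisfies (8) with $j=2$, so (9) applies. $\square$

**(2), (3) Upper bounds.** We use uncertainty sampling that does not depend on the noise, as in Vakili et al. (2021c). Let $\mathcal N\subset\mathcal R$ be the $\epsilon^2$-net from (F3), and put
$$\bar\beta=\sqrt C+\sigma\sqrt{2\log(2|\mathcal N|/\delta)}=O(\log(1/\epsilon)).$$
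While some $x\in\mathcal N$ has $\|x\|_{\Lambda_k^{-1}}>\epsilon/(2\bar\beta)$, steer to within $\epsilon^2$ of it. Each round takes $O(\log(1/\epsilon))$ steps. For small $\epsilon$, the state reached has norm at least $\epsilon/(4\bar\beta)$ in the metric used at the start of the round. By (F4), the end time of every round satisfies (8) with $j=1$. The procedure therefore stops within the claimed times.

The inputs and the stopping time $k$ are deterministic. Consider
$$x^\top(\bar\theta_k-\theta^\star)=x^\top\Lambda_k^{-1}\sum_{i\le k}x_i\eta_i-\lambda x^\top\Lambda_k^{-1}\theta^\star .$$
The first term is $\sigma\|x\|_{\Lambda_k^{-1}}$-subGaussian. The second has modulus at most $\sqrt C\|x\|_{\Lambda_k^{-1}}$. By a union bound, with probability at least $1-\delta$ the error is at most $\epsilon/2$ on all of $\mathcal N$.

Predict the output at any reachable state by the estimate at a nearest net point. For small $\epsilon$, the error is at most $\epsilon/2+\epsilon^2\sqrt{C/\lambda}\le\epsilon$. A plan minimising the predicted cost is then within $2\epsilon H$ of optimal. $\square$

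**(2), (3) Lower bounds.** We apply the usual change of measure for bandits (Auer et al., 2002). Let $\vartheta=\sqrt{C/\lambda}$, and take a detector of amplitude $\alpha=3\epsilon H/\vartheta$ from Lemma 3. For small $\epsilon$, its words have length $T\le H-1$.

Use the cost $\mathcal L(y)=-|y|$ and Gaussian noise of variance $\sigma^2$. Take an algorithm achieving time $\tau$, and force it to stop by then. Let $\mathbb P_i$ be its law under $\theta^\star=\vartheta Q^\top e_i$, and $\mathbb P_0$ its law under $\theta^\star=0$. All these parameters are admissible.

Under $\mathbb P_i$, playing word $i$ costs at most $-3\epsilon H$ from any reachable state. Success therefore implies the event
$$E_i=\Big\{\sum_{h<H}|(Qx_{h|k})_i|\ge\alpha/3\Big\},$$
where $x_{h|k}$ are the states of the returned plan. On $E_i$ we have $\sum_{h<H}(Qx_{h|k})_i^2\ge\alpha^2/(9H)$. Summed over all $i$, these quantities total at most $H\bar\alpha^2$. Hence
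$$\frac1N\sum_i\mathbb P_0(E_i)\le\frac{9H^2}{N_{\rm eff}}.$$

An observation at state $x$ contributes $\vartheta^2(Qx)_i^2/(2\sigma^2)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. By the chain rule,
$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\tau\vartheta^2\bar\alpha^2}{2\sigma^2N}=\frac{9\epsilon^2H^2\tau}{2\sigma^2N_{\rm eff}}.$$
Pinsker's and Jensen's inequalities now give
$$1-\delta\le\frac1N\sum_i\mathbb P_i(E_i)\le\frac{9H^2}{N_{\rm eff}}+\frac{3\epsilon H}{2\sigma}\sqrt{\frac\tau{N_{\rm eff}}}.$$

The first term on the right tends to zero, so $\tau\ge cN_{\rm eff}/(\epsilon H)^2$ for some $c>0$. Finally, $\log(1/\alpha)\sim\log(1/\epsilon)$ and $\log H=o(\ell(1/\epsilon))$. The two parts of Lemma 3 thus give the lower bounds in items 2 and 3. $\square$
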